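# Sketched Newton on Separable Data: An Exponential Slowdown for Every Sketch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

OverSketched Newton replaces the Hessian by a random sketch and chooses the step by line search. Its main weakly-convex application is unregularized softmax regression, which its convergence theory does not cover. We ask how many iterations the sketch costs on this problem, and answer the question for two classes. On every linearly separable data set in general position in $\mathbb R^d$, exact Newton reduces the loss like $e^{-t}$. We prove that with a Gaussian sketch and Armijo line search the loss almost surely decays like $e^{-\lambda t}$, where $\lambda$ is explicit, does not depend on the data, and tends to $2^{1-d}$ as the sketch dimension grows. The iterates converge in direction to a classifier of zero margin. Row sampling with a spectral guarantee does not have this defect. We also give a data set on which OverSketched Newton, started at zero, needs $2^{\Omega(d)}$ iterations to reduce the loss tenfold, while exact Newton needs at most three.

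## 1 Introduction

Randomized second-order methods rest on a simple principle. If a matrix $\hat H$ satisfies

$$(1-\epsilon)H\preceq \hat H\preceq(1+\epsilon)H, \tag{1}$$

where $H$ is the Hessian, then Newton's method with $\hat H$ should lose little in its linear rate of convergence. The way in which $\hat H$ is produced can then be chosen to suit the computing platform.

Gupta, Kadhe, Courtade, Mahoney and Ramchandran [1] apply this principle to serverless systems. Their algorithm, OverSketched Newton, uses a sketch that mixes the samples [2], so that the output of slow workers can be discarded. They prove linear convergence for a class of convex functions that need not be strongly convex, and take unregularized softmax regression as the example.

Their theorem assumes that the pseudo-inverse of the Hessian is uniformly bounded [1, Assumption 5]. The example does not satisfy this assumption. With two classes, its Hessian has constant rank and tends to zero along almost every ray. This leaves a natural question: *on unregularized logistic regression, does a sufficiently large sketch recover the convergence rate of Newton's method?*

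### 1.1 Main Contributions

We show that it does not, and we determine the loss exactly.

For Gaussian sketches and separable data in general position, we compute the almost sure convergence rate from every initial point (Theorem 3.1). As the sketch dimension tends to infinity, the rate remains smaller than that of exact Newton by the factor $2^{d-1}$. We also identify the implicit bias of the method: the limiting hyperplane passes through $d-1$ training points.

The cause is the mixing of samples. Under (1), row sampling has rate $1-O(\sqrt\epsilon)$. So does every sketch once a vanishing ridge term is added (Theorem 3.2).

The slowdown is not only asymptotic. On data with one common feature and many rare ones, it begins in the second iteration and lasts exponentially long, both for Gaussian sketches and for OverSketch (Theorem 4.1). Finally, with the gradient-norm line search that [1] prescribes for weakly-convex problems, the Gaussian-sketched iterates can diverge even when a minimizer exists (Theorem 4.2).

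### 1.2 Related Work

Three lines of work are relevant.

**Sketched and Sub-Sampled Newton Methods:** Guarantees for strongly convex or self-concordant objectives appear in [3, 4, 5]. They use conditions such as (1), which mixing sketches and row sampling both satisfy. Finer local analysis takes the Gaussian sketch as the benchmark that cheaper sketches should match [6]. On separable data we find that sampling is exponentially better than this benchmark.

**Newton Methods without Strong Convexity:** The analyses of Newton-MR in [1, 7, 8] assume a bounded pseudo-inverse. Karimireddy, Stich and Jaggi [9] prove linear convergence for logistic-type objectives with bounded level sets. Their trust-region method tolerates approximate Hessians at a constant-factor cost. Doikov [10] obtains linear rates with a ridge term proportional to the gradient norm, and [11] treats this regularization with approximate Hessians. The ridge term in Theorem 3.2 is taken from that line of work.

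Line search can also fail for *exact* Newton on specially built convex functions [9, 12]. In particular, [9] exhibits a step that is stalled by one very flat coordinate. In our results exact Newton is fast, and the sketch itself creates and maintains the flat coordinates.

**Separable Data:** The logistic loss has no minimizer on separable data [13]. Gradient descent then converges in direction to the maximum-margin classifier [14]. To our knowledge, neither the rate nor the limiting direction was known for sketched Newton methods.

## 2 Sketched Newton for Logistic Regression: An Overview

After absorbing the labels into the samples $x_1,\dots,x_n\in\mathbb R^d$, two-class softmax regression minimizes

$$f(w)=\sum_{i=1}^n\ell(x_i^Tw),\qquad \ell(z)=\log(1+e^{-z}).$$

Write $z_i=x_i^Tw$ for the margins, $\sigma_i=-\ell'(z_i)$ and $h_i=\ell''(z_i)$. The gradient is $g=-\sum_i\sigma_ix_i$. The Hessian is $H=A^TA$, where $A$ has rows $\sqrt{h_i}\,x_i^T$.

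**Sketched Hessian:** Each iteration draws a fresh $S\in\mathbb R^{n\times m}$ and forms $\hat H=A^TSS^TA$. The *Gaussian sketch* has independent $\mathcal N(0,1/m)$ entries. *OverSketch* is $S=N^{-1/2}(S_1,\dots,S_N)$ with $m=Nb$. Each row of each $S_l\in\mathbb R^{n\times b}$ has a single random sign in a uniformly random column, independently. As in the analysis of [1], we count only the $N$ blocks that are kept.

**Model update:** The direction is $p=-\hat H^\dagger g$, and the next iterate is $w+\alpha p$. For $\beta\in(0,1/2]$, two line searches are used in [1]. The *Armijo rule* takes the largest $\alpha\le1$ with

$$f(w+\alpha p)\le f(w)+\alpha\beta\, g^Tp. \tag{2}$$

The *gradient-norm rule* takes the largest $\alpha\le 1$ with

$$\|\nabla f(w+\alpha p)\|^2\le\|g\|^2+2\alpha\beta\,p^T\hat Hg. \tag{3}$$

By *backtracking* we mean taking the largest $\alpha\in\{1,4^{-1},4^{-2},\dots\}$ that satisfies (2) with $\beta=0.1$. This is the implemented search of [1], without its limit of six candidates. All arithmetic is exact.

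## 3 Sketched Newton on Separable Data

The mechanism is visible when the samples are the coordinate vectors and all margins are large. Let $z_1$ be the smallest margin. The exact Newton step raises every margin by about one. The sketch adds to the $j$-th coordinate a noise term of random sign and of size about $e^{(z_j-z_1)/2}/\sqrt m$.

Once the margins have spread apart, this noise is huge. If it is positive, the gap $z_j-z_1$ is exponentiated. If it is negative, the line search stops when the gap has been roughly halved, and the loss hardly changes. Exponentiation outweighs halving, so the gaps grow without bound. From then on, an iteration makes progress only if $d-1$ random signs are all positive.

### 3.1 Convergence Rate

We show that general data lead to the same state. Let $P=\{u: x_i^Tu\ge1\text{ for all }i\}$.

**Assumptions:**

1. The data are separable, that is, $P\neq\emptyset$, and $n\ge d\ge2$.
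2. Any $d$ samples are linearly independent, and at most $d$ constraints are tight at each point of $P$.

Assumption 2 holds almost surely if the samples have a joint density. Let $s_\beta\in(1,1/\beta)$ be the positive root of $e^{-s}=1-\beta s$.

**Theorem 3.1 (Exact rate and implicit bias).** *Under Assumptions 1 and 2, use the Gaussian sketch with any $m\ge d$, the Armijo rule, and any initial point $w_0$. Almost surely,*

$$\lim_{t\to\infty}\frac1t\log\frac1{f(w_t)}=2^{1-d}\;\mathbb E\min\Big\{\frac{m}{\chi^2_{m-d+1}},\,s_\beta\Big\}.$$

*Moreover, $w_t/\|w_t\|$ converges almost surely to a unit vector that is orthogonal to $d-1$ samples and has positive inner product with all the others.*

*Proof.* See Section 5.1. ∎

The rate is below $2^{1-d}/\beta$ for every $m$, and it tends to $2^{1-d}$ as $m\to\infty$.

### 3.2 Restoring the Rate

The next result gives the comparison with exact Newton, which is the case $\epsilon=0$, and two remedies.

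**Theorem 3.2 (Sampling and damping).** *Under Assumptions 1 and 2, there are $C,\epsilon_0>0$, depending only on the data, with the following property. Let $0\le\epsilon\le\epsilon_0$, and suppose that $\tilde H_t$ satisfies (1) in every iteration. Use the Armijo rule with either*

*(a) $\hat H_t=\tilde H_t$, where $\tilde H_t=\sum_i\tilde h_ix_ix_i^T$ for some weights $\tilde h_i\ge0$, as in row sampling; or*

*(b) $\hat H_t=\tilde H_t+\epsilon f(w_t)I$.*

*Then, from any initial point,*

$$\limsup_{t\to\infty}\Big|\log\frac{f(w_t)}{f(w_{t+1})}-1\Big|\le C\sqrt\epsilon .$$

*Proof.* See Section 5.2. ∎

## 4 Sketched Newton from the Origin: Examples

Here we write $y_0,y_1,\dots$ for the coordinates of $w$, and we start at $w_0=0$.

### 4.1 Rare Features

Let $d=k+1$. Take one feature that occurs in $n_0$ samples and $k$ features that occur once each:

$$f(w)=n_0\,\ell(y_0)+\sum_{j=1}^k\ell(y_j). \tag{4}$$

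**Theorem 4.1 (Exponentially many iterations).** *Use backtracking on (4). Exact Newton satisfies $f(w_t)\le e^{-t}f(0)$. In contrast, there is an absolute constant $c\in(0,1)$ such that, for $m\ge10d$ and $n_0\ge m^{17}$, the Gaussian sketch gives*

$$f(w_t)>f(0)/10\qquad\text{for all }t\le2^{cd}$$

*with probability $1-o(1)$ as $d\to\infty$. The same holds for OverSketch with $Nb=m$ if every sample is repeated sufficiently many times.*

*Proof.* See Section 5.3. ∎

**Remark 1.** If $m\ge Cd/\epsilon^2$, a Gaussian sketch violates (1) with probability at most $2e^{-d}$. With high probability, therefore, (1) holds in every one of the $2^{cd}$ stalled iterations. We have not optimized the exponent 17.

### 4.2 The Gradient-Norm Line Search

Now let both features occur with both labels:

$$f(w)=n_0\big(3\ell(y_0)+\ell(-y_0)\big)+\ell(y_1)+\ell(-y_1). \tag{5}$$

This function has the unique minimizer $(\log3,0)$.

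**Theorem 4.2 (Divergence).** *Use rule (3) with $\beta=0.1$ on (5). Exact Newton converges to the minimizer. With the Gaussian sketch and $n_0\ge m^2$, with probability $1-o(1)$ as $m\to\infty$, we have $f(w_t)\to\infty$ and $\|\nabla f(w_t)\|\ge\|\nabla f(0)\|/20$ for all $t$.*

*Proof.* See Section 5.4. ∎

## 5 Proofs

We begin with the law of the sketched direction. It is a standard fact about Wishart matrices [15].

**Lemma 5.1.** *Let $H=RR^T$ with $R$ invertible, $a=-R^{-1}g$ and $\hat a=a/\|a\|$. For the Gaussian sketch, $p=\|a\|R^{-T}\theta$, where*

$$\theta=\omega\,(\hat a+\Pi\zeta/\chi). \tag{6}$$

*Here $\Pi$ projects onto $a^\perp$, and $\omega\sim m/\chi^2_{m-d+1}$, $\zeta\sim\mathcal N(0,I_d)$ and $\chi^2\sim\chi^2_{m-d+2}$ are independent. In particular, $-g^Tp=\omega\|a\|^2$. On the half-space $\hat a^T\theta>0$, the density of $\theta$ is proportional to*

$$(\hat a^T\theta)^{(m-d+1)/2}\,e^{-m/(2\hat a^T\theta)}\,\|\theta\|^{-m-1}. \tag{7}$$

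*Proof.* We have $\hat H=RG^TGR^T/m$ for a standard Gaussian $G\in\mathbb R^{m\times d}$, so $\theta=m(G^TG)^{-1}\hat a$. Rotate $\hat a$ to the first coordinate vector, and regress the first column of $G$ on the others. By block inversion, $\theta=\omega(1,-\gamma)$, where $m/\omega$ is the residual sum of squares and $\gamma$ is the coefficient vector. These are independent, and $m/\omega\sim\chi^2_{m-d+1}$.

The vector $\gamma$ is rotation invariant, and each of its entries is a standard normal divided by an independent $\chi_{m-d+2}$. This gives (6). Multiplying the densities gives (7). ∎

### 5.1 Proof of Theorem 3.1

The iterates form a Markov chain on $\{w:f(w)\le f(w_0)\}$. In this subsection, constants may depend on the data, $m$, $\beta$ and $f(w_0)$, and $\asymp$ means equality up to such constants. The margins are bounded below, so

$$\ell(z_i)\asymp\sigma_i\asymp h_i\asymp e^{-z_i}.$$

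At each state, relabel the samples so that $z_1\le\dots\le z_n$. Let $u_1,\dots,u_d$ be the basis dual to $x_1,\dots,x_d$. Define

$$\tau=\log\frac{f(w_0)}{f(w)},\qquad r_i=z_i-\tau,\qquad v_i=x_i^Tp,\qquad D=\frac{-g^Tp}{f},\qquad \xi_j=e^{-r_j/2}v_j\quad(j\le d).$$

Thus $\tau$ measures progress, $r_i$ is a relative margin, and $v_i$ is the velocity of $z_i$. A superscript $+$ denotes the value after the step.

We have $|r_1|\le C$, $\|w\|\le C(|r_d|+\tau+1)$ and $p=\sum_{j\le d}v_ju_j$. For every vector $p$, it follows that

$$p^THp/f\asymp\sum_{i\le n}e^{-r_i}v_i^2\asymp\|\xi\|^2. \tag{8}$$

Call a step *$Q$-regular* if $D$ and all $|\xi_j|$ lie in $[1/Q,Q]$.

**Lemma 5.2.** *A step fails to be $Q$-regular with probability at most $CQ^{-1/2}$. For each $\delta>0$, the density of $\xi$ is at least $c_\delta>0$ wherever $\|\xi\|\le1/\delta$ and $D\ge\delta$.*

*Proof.* Fix $u_*\in P$. Then

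$$cf\le\frac{(g^Tu_*)^2}{u_*^THu_*}\le g^TH^{-1}g\le\sum_i\frac{\sigma_i^2}{h_i}\le Cf.$$

So $\|a\|^2\asymp f$ and $D\asymp\omega$. By (8), the linear map $\theta\mapsto\xi$ and its inverse are bounded. The density (7) is bounded, gives $\mathbb P(\|\theta\|>Q)\le CQ^{-1/2}$, and is bounded below on compact subsets of the half-space. Both claims follow. ∎

**Lemma 5.3.** *The Armijo step has the following properties.*

*(a) $0\le\tau^+-\tau\le C\min(1,\alpha D)$.*

*(b) If $v_i<0$, then $\alpha|v_i|\le r_i+C$ and $e^{-(r_i+\alpha v_i)}\le C(e^{-r_i}+\alpha\|\xi\|)$.*

*(c) If $\alpha<1$, then $\sum_{i:v_i<0}e^{-(r_i+\alpha v_i)}|v_i|\ge cD-C\alpha\|\xi\|^2$.*

*Proof.* (a) Convexity gives $f^+\ge(1-\alpha D)f$. Also $\alpha D\le1/\beta$, because $f^+>0$. With $\bar\sigma=\sum_i\sigma_i\asymp f$, Jensen's inequality gives

$$f^+\ge c\sum_i\sigma_ie^{-\alpha v_i}\ge c\bar\sigma e^{-\alpha Df/\bar\sigma}\ge cf.$$

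(b) The first bound follows from $\ell(z_i^+)\le f$. For the second, the increase of the $i$-th loss is at most the total decrease of the others. That is at most $\alpha\sum_l\sigma_l|v_l|\le C\alpha f\|\xi\|$.

(c) Equality holds in (2), so by convexity the slope of $f$ along $p$ at the new point is at least $-\beta Df$. Hence $\sum_i(\sigma_i-\sigma_i^+)v_i\ge Df/2$. A term with $v_i\ge0$ is at most $\alpha\sigma_iv_i^2$, and a term with $v_i<0$ is at most $\sigma_i^+|v_i|$. Now use (8). ∎

**Step 1: The trap.** Call a state *open* if $x_i^Tu_d>0$ for all $i\ge d$. This says that the remaining samples lie on one side of the span of $x_1,\dots,x_{d-1}$, so it depends only on those $d-1$ samples. Call the state *$Q$-locked* if it is open and

$$r_2\ge Q,\qquad r_{j+1}\ge Qr_j\quad(2\le j<d).$$

Call a step *full* if $\xi_2,\dots,\xi_d>0$.

**Lemma 5.4.** *Let $Q$ be large. A $Q$-regular step from a $Q$-locked state preserves the first $d-1$ samples and their order. If the step is full, the new state is $e^{Q/3}$-locked. Otherwise it is $Q/4$-locked, and $\tau^+-\tau\le e^{-Q/3}$.*

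*Proof.* Regularity gives $|v_j|\le e^{-r_{j+1}/3}|v_{j+1}|$ for $j<d$. By openness, $v_i/v_d$ lies between two positive constants for all $i\ge d$.

Suppose that the step is not full, and let $J\ge2$ be the largest index with $\xi_J<0$. Lemma 5.3(b) gives $\alpha\le e^{-0.45r_J}$. So $\tau$ and $z_1,\dots,z_{J-1}$ move by at most $e^{-r_J/3}$. By the second bound in Lemma 5.3(b), $r_i^+\ge r_J/3$ for all $i\ge J$. If $J<d$, the margins after the $J$-th increase, and $v_i\ge Qv_j$ whenever $J<j<d$ and $i>j$. Thus each defining inequality holds afterwards with $Q/4$ in place of $Q$.

Suppose that the step is full. Then

$$D=\sigma_1v_1/f+O(Qe^{-Q/2}). \tag{9}$$

Since $D\ge1/Q$, all velocities are positive. Lemma 5.3(c) gives $\alpha\ge cQ^{-3}$. For $2\le j\le d$, the new $j$-th relative margin therefore lies between $cQ^{-4}e^{r_j/2}$ and $CQe^{r_j/2}$. This proves the claim. ∎

We next compute the probability of a full step. Write $p^THp=f\,\xi^T\Gamma\xi$ and $D=\gamma^T\xi$. The samples $i\le d$ contribute only to the diagonal of $\Gamma$. The others contribute $O(e^{-r_d+(r_j+r_l)/2})$ to $\Gamma_{jl}$. So, uniformly over $Q$-locked states as $Q\to\infty$, the off-diagonal entries of $\Gamma$ and the entries $\gamma_2,\dots,\gamma_d$ are $o(1)$, while

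$$\Gamma_{11}=h_1e^{r_1}/f+o(1),\qquad\gamma_1=\sigma_1e^{r_1/2}/f+o(1).$$

Choose $R$ in Lemma 5.1 so that $R^Tp=\sqrt f\,\Gamma^{1/2}\xi$. Then $\xi$ is a positive multiple of $\Gamma^{-1/2}\theta$, and $\hat a$ tends to the first coordinate vector. By (6), the signs of $\xi_2,\dots,\xi_d$ agree with those of $\zeta_2,\dots,\zeta_d$ with probability $1-o(1)$. The latter are fair coins independent of $\omega$. Therefore

$$\mathbb P(\text{full})\to2^{1-d},\qquad \mathbb E\big[\mathbf 1_{\rm full}\min(\omega,s_\beta)\big]\to2^{1-d}\,\mathbb E\min(\omega,s_\beta),\qquad \frac D\omega=\frac{\sigma_1^2}{h_1f}+o(1). \tag{10}$$

Call a trajectory *trapped* if there are $t_0$ and numbers $Q_t\ge(3/2)^{t-t_0}$ such that, for all $t\ge t_0$, the state $w_t$ is $Q_t$-locked and step $t$ is $Q_t$-regular.

**Lemma 5.5.** *From a $Q$-locked state with $Q$ large, the trajectory is trapped with probability at least $1/2$.*

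*Proof.* Start with $Q_0=Q$. Multiply $Q_t$ by $8^{2^d}$ after a full step, and divide it by 4 otherwise. Stop at the first step that is not $Q_t$-regular, or when $Q_t<\sqrt Q(3/2)^t$. Until then $w_t$ is $Q_t$-locked, by Lemma 5.4.

A full step has probability at least $2^{-d}$. So $\log Q_t$ has bounded increments and drift at least $\log 2$. By Azuma's inequality, the second way of stopping has probability $o(1)$ as $Q\to\infty$. By Lemma 5.2, the first has probability at most $\sum_tC(\sqrt Q(3/2)^t)^{-1/2}=o(1)$. ∎

**Step 2: Open states lead to the trap.**

**Lemma 5.6.** *From any open state, the trajectory is trapped with probability at least $c$.*

*Proof.* Choose a large constant $\Lambda$, and then a small constant $\eta$. Consider a step with $\xi_j\in[\eta\Lambda^j,2\eta\Lambda^j]$ for all $j\le d$. All velocities are positive, $v_{j+1}\ge\Lambda v_j/2$ for $j<d$, and $v_i\ge cv_d$ for $i\ge d$. So the first $d-1$ samples keep their places, and the state stays open.

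We have $D\ge c\eta$ and $\|\xi\|^2\le C\eta^2\Lambda^{2d}$. By Lemmas 5.2 and 5.3(c), such a step has probability bounded below and has $\alpha=1$.

Each such step raises $z_2-z_1$ by at least $c\eta$. After boundedly many, $r_2$ is so large that the next one has $v_j\ge\Lambda r_j$ for $2\le j\le d$. That step leaves the $j$-th relative margin between $cv_j$ and $2v_j$, with $c$ independent of $\Lambda$. The state is then $c\Lambda$-locked, and Lemma 5.5 applies. ∎

**Step 3: Distant states lead to open states.** Fix a small $\eta$, and then a large $K_0$. At a state with $r:=r_d\ge K_0$, a *sweep* of sign $s=\pm1$ is a step with

$$\xi_1\in[\eta,2\eta],\qquad\xi_j\in[0,\eta]\quad(1<j<d),\qquad s\xi_d\in[1,2].$$

A sweep has $D\ge c\eta-Ce^{-r/2}\ge c\eta/2$, so its probability is bounded below. Its direction is $p=v_d(u_d+O(\eta))$.

By Lemma 5.3(b), a negative sweep has length $\|\alpha p\|\le Cr$. At a state that is not open, Assumption 2 gives a sample with $x_i^Tu_d\le-c$. A positive sweep there has length at most $C(r+\tau)$.

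If a sweep has length at most $e^{r/4}$, then $\alpha\le Ce^{-r/4}$. Lemma 5.3(c) then gives a sample $i\ge d$ with

$$v_i<0\quad\text{and}\quad r_i^+\le r/2+C_\eta. \tag{11}$$

Let $\Sigma$ be the sum of the $d$ smallest relative margins, so that $r-C\le\Sigma\le dr$. If the sweep has length at most $Cr$, the first $d-1$ margins rise by at most $C\eta r$. Hence (11) yields

$$\Sigma^+\le\Sigma-r/3\le\big(1-\tfrac1{3d}\big)\Sigma. \tag{12}$$

**Lemma 5.7.** *There is a constant $K$ such that, from any state with $r_d\ge K(\tau+1)$, an open state is reached with probability at least $c$.*

*Proof.* Let $\Phi(w)=\sum_ix_i^Tw$. Then $r_d+\tau-C\le\Phi\le C(|r_d|+\tau+1)$. In the region $\mathcal R=\{r_d\ge\tau+K_0\}$, we have $\Phi\asymp\Sigma\asymp r_d$.

At a state of $\mathcal R$ that is not open, take a sweep whose sign satisfies $s\Phi(u_d)\ge0$. Its length is at most $Cr_d$. So (12) holds, while

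$$\Phi^+\ge\Phi-C\eta r_d\ge\big(1-\tfrac1{6d}\big)\Phi.$$

Thus $\Sigma/\Phi$ shrinks by a fixed factor. At most a constant number $N_0$ of such sweeps can therefore occur in succession inside $\mathcal R$.

During $N_0+1$ sweeps, $\Phi$ falls by at most a constant factor and $\tau$ rises by at most a constant. For large $K$ the chain cannot leave $\mathcal R$ in that time. So it must meet an open state. ∎

**Step 4: Walking along the edges of $P$.** Let $\bar u=u_1+\dots+u_d$. If $r_d\le\delta\tau$, then $w=\tau\bar u+O(\delta\tau+1)$, and so

$$r_i=\tau(x_i^T\bar u-1)+O(\delta\tau+1).$$

The numbers $x_i^T\bar u-1$ take finitely many values, and $r_i\ge-C$. For small $\delta$ and large $\tau$ they are therefore nonnegative. By Assumption 2 they are positive for $i>d$. Thus, for large $\tau$,

$$r_i\ge c\tau\ \text{ for all } i>d,\qquad\text{and }\bar u\text{ is a vertex of }P\text{ if }r_d\le c\tau. \tag{13}$$

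Say that the state is *at the vertex* $\bar u$ if $r_d\le\log^2\tau$.

**Lemma 5.8.** *From a state at a vertex with $\tau$ large, an open state is reached within $C\log\log\tau$ steps with probability at least $\exp(-C(\log\log\tau)^2)$.*

*Proof.* The function $\Phi$ is unbounded on $P$. So the simplex method gives a path of boundedly many edges from the present vertex, the last of which is unbounded. We follow each edge in four moves. Let $u$ be its direction, which is one of the dual basis vectors.

1. Take negative sweeps until $r_d<K_0$. By (12), this needs $O(\log\log\tau)$ steps of total length $O(\log^2\tau)$. The vertex does not change.

2. Follow the points $w+l\eta(\bar u+u)$, for $l\le\lceil5\eta^{-1}\log\log\tau\rceil$, landing within distance $\eta^2$ of each. The first $d$ velocities are positive, $D\ge c\eta$ and $\|\xi\|\le C\eta$. The other samples are negligible by (13), so $\alpha=1$ by Lemma 5.3(c). Each target ball has volume at least $c(\log\tau)^{-3}$ in the variable $\xi$. At the end, $r_1,\dots,r_{d-1}=O(1)$, $r_d=5\log\log\tau+O(1)$ and $u_d=u$. If the edge is unbounded, this state is open, and we stop.

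3. Take $p$ within distance $\eta^2$ of $\eta\bar u+(\log^2\tau)u$. Here $\xi_d=o(1)$, so again $\alpha=1$, and the same volume bound holds. Now $r_d=(1+o(1))\log^2\tau$.

4. Take a positive sweep. Its length is at most $C\tau\le e^{r_d/4}$, and the first $d-1$ margins move by $o(1)$. By (11), a new sample ends with relative margin below $\log^2\tau$. By (13), the state is at the other end of the edge.

By Lemma 5.2, each of these $O(\log\log\tau)$ steps has probability at least $c(\log\tau)^{-3}$. ∎

**Step 5: The trap is reached almost surely.** Let $\mathcal G$ consist of the open states and the states with $r_d\ge K(\tau+1)$. Call a state *intermediate* if it is neither in $\mathcal G$ nor at a vertex.

Start from an intermediate state with large progress $\tau_*$. We claim that, with probability at least $1/2$, the chain leaves the intermediate states with $\tau\le\tau_*+C$.

From any intermediate state with $\tau\le\tau_*+1$, a run of $O(\log\tau_*)$ negative sweeps leaves them, by (12). Such a run has probability at least $\tau_*^{-C_1}$ for some constant $C_1$. Put $L=\lceil\tau_*^{C_1+1}\rceil$. With probability at least $3/4$, within $L$ steps the chain either leaves the intermediate states or has $\tau>\tau_*+1$. With probability at least $3/4$, all $L$ steps are $L^3$-regular.

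An $L^3$-regular step between two intermediate states has length at most $C\tau_*$, while $\|p\|\ge cL^{-3}e^{(\log^2\tau_*)/2}$. Hence it raises $\tau$ by at most

$$C\alpha D\le C\tau_*L^6e^{-(\log^2\tau_*)/2}<1/L.$$

The exit step raises $\tau$ by at most $C$. This proves the claim.

Combine the claim with Lemma 5.8. From any state with large $\tau$, the chain enters $\mathcal G$ before $\tau$ has grown by $\log\tau$, with probability at least $\tau^{-1/2}$. Make such an attempt when $\tau$ first exceeds $k\log^2k$, for each large $k$. Since $\tau$ has bounded increments, the attempts do not overlap. Their success probabilities have a divergent sum. So the event that $\tau\to\infty$ and $\mathcal G$ is never visited has probability zero.

Suppose instead that $\tau$ stays bounded and $\mathcal G$ is never visited. Then $r_d$ stays bounded too. A step with $\|p-\eta u_*\|\le\eta^2$ then has probability bounded below, has $\alpha=1$, and raises $\tau$ by a fixed amount. So this event also has probability zero.

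Thus $\mathcal G$ is reached almost surely from every state, and hence is visited infinitely often. At each visit, the conditional probability of being trapped is at least $c$, by Lemmas 5.6 and 5.7. By Lévy's zero-one law, the trajectory is trapped almost surely.

**Step 6: The rate and the direction.** On a trapped trajectory, the steps that are not full contribute a finite total to $\tau$, by Lemma 5.4. Full steps that are $C$-regular have probability bounded below, for a large constant $C$. Each has $\alpha\ge c$ by Lemma 5.3(c), and so raises $\tau$ by at least $\beta\alpha D\ge c$. Hence $\tau\to\infty$.

It follows that $\sigma_1/f$ and $h_1/f$ tend to one. In a full step, (9) and (10) now give $v_1=(1+o(1))D=(1+o(1))\omega$. All other velocities exceed $v_1$. So, uniformly in $\alpha\ge0$,

$$f(w+\alpha p)=(1+o(1))e^{-\alpha v_1}f(w).$$

With $s=\alpha v_1$, condition (2) reads $(1+o(1))e^{-s}\le1-(\beta+o(1))s$. Hence a full step raises $\tau$ by $\min(\omega,s_\beta)+o(1)$. The stated rate follows from (10) and the strong law for martingales with bounded increments.

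Finally, $\tau=O(t)$, while $Q_t$ grows exponentially. So $z_j/z_d\to0$ for every $j<d$. The first $d-1$ samples are eventually fixed, and $w=\sum_{j\le d}z_ju_j$. Therefore $w_t/\|w_t\|$ converges to $u_d/\|u_d\|$, which has the stated properties by openness. ∎

### 5.2 Proof of Theorem 3.2

We keep the notation of Section 5.1 and use the following theorem of Stewart and Todd [16, 17]. If $Y$ has full row rank, then $(Y\Delta Y^T)^{-1}Y\Delta$ is bounded uniformly over positive diagonal matrices $\Delta$. By continuity, the bound extends to nonnegative $\Delta$ for which the inverse exists. Let $X=(x_1,\dots,x_n)$, and assume $\epsilon\le1/2$.

We first show that $\|p\|\le C$. In case (a), the Sherman–Morrison formula gives

$$\tilde H^{-1}h_ix_i=(1+h_ix_i^T\tilde H^{-1}x_i)\,(\tilde H+h_ix_ix_i^T)^{-1}h_ix_i .$$

The scalar factor is at most 3, by (1). The vector factor is bounded, by the theorem with $Y=X$. Since $\sigma_i\le Ch_i$, the direction $p=\sum_i\sigma_i\tilde H^{-1}x_i$ is bounded.

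In case (b), with $\epsilon>0$, the vector $p'=-(H+\epsilon fI)^{-1}g$ is bounded, by the theorem with $Y=(X,I)$. Also $p-p'=\hat H^{-1}(H-\tilde H)p'$, where $\|\hat H^{-1}\|\le1/(\epsilon f)$ and $\|H-\tilde H\|\le C\epsilon f$. So $p$ is again bounded.

In both cases $Df\ge(g^Tu_*)^2/(u_*^T\hat Hu_*)\ge cf$, and $f(w+\alpha p)\le(1-\alpha D+C\alpha^2)f$. Hence $\alpha\ge c$ and $\tau\to\infty$. Once $f\le1$, the constants depend only on the data.

Write $\|y\|_B^2=y^TBy$. By (13), and because $\sigma_i/h_i\to1$,

$$\|g+H\bar u\|_{H^{-1}}^2\le\sum_ih_i(x_i^T\bar u-\sigma_i/h_i)^2=o(f).$$

Since $\hat H(p-\bar u)=-(g+H\bar u)+(H-\hat H)\bar u$, we obtain $\|p-\bar u\|_{H}\le(C\sqrt\epsilon+o(1))\sqrt f$. Both $p$ and $\bar u$ are bounded, so

$$|f(w+p)-f(w+\bar u)|+|g^T(p-\bar u)|\le C\sum_ih_i|x_i^T(p-\bar u)|\le(C\sqrt\epsilon+o(1))f.$$

By (13) again, $f(w+\bar u)/f\to e^{-1}$ and $-g^T\bar u/f\to1$. Since $e^{-1}<1/2\le1-\beta$, the unit step is eventually accepted when $\epsilon$ is small. The claim follows. ∎

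### 5.3 Proof of Theorem 4.1

Exact Newton moves each coordinate $y\ge0$ by $s=1+e^{-y}\in[1,2]$. The unit step is accepted, because $\ell(y)-\ell(y+s)\ge|\ell'(y)|(1-e^{-s})\ge0.4|\ell'(y)|s$. After $t\ge1$ steps every coordinate is at least $t+1$, which gives the first claim.

For the Gaussian sketch, apply Lemma 5.1 with the diagonal matrix $R=H^{1/2}$. Then

$$a=\big(\sqrt{n_0}\,e^{-y_0/2},e^{-y_1/2},\dots,e^{-y_k/2}\big),\qquad p_j=2\cosh(y_j/2)\,\|a\|\,\theta_j\quad(j\ge1).$$

The formula for $p_0$ has an extra factor $n_0^{-1/2}$. For all $j$, we have $-g_jp_j=a_j\|a\|\theta_j$. Put

$$Y=\sqrt{n_0/m}\ge m^8,\qquad\Lambda=k+\log n_0\le Y^{1/4},\qquad T=2^{cd}.$$

Constants are now absolute. Call a step *regular* if $\omega\in[1/2,2]$, $\|\zeta\|\le\chi\le m$, and all $|\zeta_j|\ge e^{-k}$. A step is irregular with probability $e^{-\Omega(k)}$. So for small $c$ we may assume that the first $T$ steps are regular. In a regular step $\|\theta\|\le3$. If also $y_j\ge Y$ and $\|a\|\ge1$, then $\theta_j$ has the sign of $\zeta_j$, and $|\theta_j|\ge e^{-O(\Lambda)}$.

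**The first step.** With probability $1-o(1)$, we have $p_0=(2+o(1))\omega\in[1.9,2.25]$. Up to total variation $o(1)$, and given $\omega$ and $\chi$, the other $p_j$ are independent normal variables with mean $2\omega$ and standard deviation in $[1.9Y,2.5Y]$.

The unit step lowers the first term of (4) by more than $n_0/2$ and changes the others by $o(n_0)$. It is therefore accepted. With probability $1-o(1)$, the new coordinates $y_1,\dots,y_k$ have three properties:

- at least $k/10$ of them exceed $2Y$;
- all satisfy $|y_j|\le kY$;
- the numbers $\sqrt{|y_j|}$ differ pairwise by at least 3.

**A later step.** Scan the coordinates $j\ge1$ in decreasing order of $|y_j|$. The *blocker* $J$ is the first one with $y_J<0$ or $\zeta_J<0$. The coordinates before it are *launched*. Those after it, and $y_0$, are *frozen*.

**Lemma 5.9.** *Suppose that $y_0\in[1,3]$, that all $y_j\ge-2kY$, and that the numbers $\sqrt{|y_j|}$, $j\ge1$, differ pairwise by at least 1. Consider a regular step whose blocker has $y:=|y_J|\ge Y$.*

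*(a) The blocker moves by $s\in[y/12,11y]$ and ends positive. If $y\ge Y^2$, it ends above $y/3$.*

*(b) Each frozen coordinate moves by at most $e^{-\sqrt Y/3}$.*

*(c) Each launched coordinate is multiplied by at least $e^{\sqrt Y/3}$. Its new square root differs by at least 3 from that of the absolute value of every other coordinate.*

*Proof.* Let $M=\max(0,-y_1,\dots,-y_k)$, so that $\|a\|=e^{M/2+O(\Lambda)}$. Parametrize the step by $s=\alpha|p_J|$, and put $G=-g^Tp=\omega\|a\|^2$. Note that $|p_J|>11y$.

Every other $|y_j|$ differs from $y$ by at least $\sqrt y$. For $s\le11y$, a frozen coordinate therefore moves by at most $11ye^{-\sqrt y/2+O(\Lambda)}\le e^{-\sqrt Y/3}$. The launched coordinates increase, and they lower $f$ by $o(\alpha G)$.

Suppose that $y_J>0$. Then $M\le y-\sqrt y$. Since $\sum_j|g_jp_j|\le6G$, the frozen coordinates lower $f$ by $(1+o(1))\alpha G$. So (2) becomes

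$$\ell(y-s)-\ell(y)\le(0.9+o(1))\,\alpha G=s\,e^{(M-y)/2+O(\Lambda)}.$$

This holds at $s=y/3$ and fails at $s=y$. If $y\ge Y^2$, then $M=o(y)$, and it already fails at $s=2y/3$.

Suppose that $y_J<0$. Then $y=M<Y^2$, and $\hat a$ is within $o(1)$ of the $J$-th coordinate vector. So $p_J=(1+o(1))G>0$, and the other coordinates change $f$ by $o(s)$. Now (2) becomes

$$\ell(-y)-\ell(s-y)\ge(0.1+o(1))s.$$

This holds at $s=9y$ and fails at $s=11y$.

The admissible $s$ form an interval, and backtracking returns a value within a factor 4 of its endpoint. This proves (a) and (b). A launched coordinate moves by $s\,e^{(y_j-y)/2+O(\Lambda)}$. This is at least $e^{\sqrt Y/3}y_j$, and for two launched coordinates these displacements differ by a factor of at least $e^{\sqrt Y/3}$. This proves (c). ∎

**Exponentially many steps.** Whether the scan inspects the sign of $\zeta_j$ is decided before that sign is seen. So we may give each coordinate its own sequence of independent fair coins, and use one coin at each inspection. For small $c$, the following hold with probability $1-o(1)$.

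1. Among the coordinates that exceed $2Y$ after the first step, at least $k/30$ have a positive first coin. Call them *guards*.
2. No sequence has $k$ consecutive negative coins among its first $T$.
3. None of the first $T$ steps launches $k/30$ or more coordinates.

Say that a *tie* occurs if the blocker lands with $|\sqrt{y_J^+}-\sqrt{|y_l|}|<3$ for some frozen $l\ge1$. We check by induction that Lemma 5.9 applies up to time $T$ or the first tie.

The total movement of a coordinate while frozen is at most $Te^{-\sqrt Y/3}=o(1)$. So the separation and the bounds on the coordinates persist. By item 2, a coordinate that has once been launched stays above $Z=e^{\sqrt Y/4}$. Every guard is either uninspected or has been launched, so it stays above $Y$. By item 3, the scan stops no later than the last guard. Hence $|y_J|\ge Y$, as required.

It remains to exclude ties. Condition on the past, on $\zeta$ and on $\chi$, which together determine the blocker. A tie requires $s$ to lie in one of $k$ intervals of length $O(\sqrt y)$. So $\log s$ must lie in a set of measure $O(k/\sqrt y)$.

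Modulo $\log4$, the number $\log s$ equals $\log\omega$ plus a known quantity. The density of $\log\omega$ is unimodal and at most $C\sqrt m$. A tie therefore has conditional probability $O(k\sqrt{m/y})$. By item 2, each coordinate is the blocker with $y<Z$ at most $k+1$ times. So the probability of any tie is

$$O\big(k^3\sqrt{m/Y}+Tk\sqrt{m/Z}\big)=o(1).$$

Thus $y_0\le2.3$ up to time $T$, and $f(w_t)\ge n_0\ell(2.3)>f(0)/10$.

**OverSketch.** Repeat every sample $q$ times, which multiplies $f$ by $q$. Then $A=UH^{1/2}$, where the columns of $U$ are the normalized indicator vectors of the $d$ groups of samples. The first $T$ iterates are a function, independent of $q$, of the matrices $S_t^TU$.

By the central limit theorem, these matrices converge in law as $q\to\infty$ to independent matrices with independent $\mathcal N(0,1/m)$ entries. The function is continuous unless one of the matrices is rank deficient or one of the tests (2) holds with equality. In the Gaussian limit both have probability zero, the second because $\omega$ has a density. The continuous mapping theorem completes the proof. ∎

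### 5.4 Proof of Theorem 4.2

Here $g_0=n_0\big(4/(1+e^{-y_0})-3\big)$ and $g_1=\tanh(y_1/2)$. The right side of (3) equals $(1-2\alpha\beta)\|g\|^2$.

Exact Newton keeps $y_1=0$. On $[0,\log3]$ the function $g_0$ is concave, with slope in $[3n_0/4,n_0]$. So each unit step stays in this interval, divides $|g_0|$ by at least 4, and is accepted.

With the sketch, Lemma 5.1 shows that the first direction has $p_0=\omega=1+o(1)$, and that $|p_1|$ is of order $\sqrt{n_0/m}$. With probability $1-o(1)$ the unit step is accepted, and it leaves $\|g\|\in[0.07n_0,0.08n_0]$ and $M:=|y_1|\ge n_0^{1/5}$.

Consider any state with $\|g\|\in[n_0/20,n_0/10]$ and $M\ge n_0^{1/10}$. By Lemma 5.1, outside an event of probability at most $1/M$,

$$|p_0|=e^{M/2+o(M)},\qquad|p_1|=e^{M+o(M)},$$

and the sign of $p_0$ is that of a fair coin. An admissible step keeps $y_0$ in a fixed compact interval, so $\alpha\le e^{-M/3}<1$. Hence (3) holds with equality:

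$$\|g^+\|^2=(1-2\alpha\beta)\|g\|^2. \tag{14}$$

We claim that $M^+\ge M/3$. Otherwise $\alpha|p_1|\le2M$, so $\alpha\le e^{-M+o(M)}$, and $g_0^2$ changes by at most $e^{-M/2+o(M)}$. But $g_1^2$ falls by at least $e^{-M/3-o(M)}$, which contradicts (14).

If $p_0$ points towards $\log3$, then the step that puts $y_0$ at $\log3$ is admissible. That step has $\alpha\ge e^{-M/2-o(M)}$, and the chosen step is no shorter. So in this case $M^+\ge e^{M/3}\ge27M$.

Thus $\log M_t$ dominates a random walk with equally likely increments $-\log3$ and $3\log3$. As in Lemma 5.5, with probability $1-o(1)$ no exceptional step occurs and $M_t\ge2^tn_0^{1/10}$ for all $t\ge1$. By (14), the gradient norm then changes by a total factor $1-o(1)$ after the first step. Finally, $f(w_t)\ge M_t\to\infty$. ∎

## 6 Conclusions

We determined the cost of sketching the Hessian in unregularized logistic regression on separable data. However large the Gaussian sketch, only a fraction $2^{1-d}$ of the iterations eventually make progress, and the limiting classifier has zero margin. OverSketch can stall in the same way at constant accuracy. A spectral guarantee therefore does not determine the convergence rate when level sets are unbounded. Row sampling avoids the problem. A ridge term proportional to the current loss also avoids it, and it is compatible with the mixing sketches used against stragglers.

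The exact rate is proved for Gaussian sketches, two classes and the Armijo rule. We do not know it for sparse sketches on a fixed data set, for backtracking, or for more than two classes.
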